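# Preference Elicitation Beyond the Entropy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $m$ alternatives drawn from a known prior with entropy $H$ can be elicited with at most $H+2(m-1)$ pairwise comparisons in expectation. Peters and Procaccia used this bound to elicit Mallows models and their mixtures. We prove lower bounds that entropy does not explain, together with matching upper bounds on the number of queries.

For a Mallows model with dispersion $\phi\le 1/2$, the optimal cost is $m/(1-\phi)-O(1)$, and straight insertion sort is within half a query of it. Mixing $2^{o(m)}$ models with this dispersion preserves the leading term. Among all priors with entropy at most $h$, for $1\le h\le m/2$ and large $m$, the hardest needs
$$m-1+\Theta\Big(\sqrt{mh/\log(m/h)}\Big)$$
queries. For $\phi\le 1/m$ and $3\le k\le m^{O(1)}$, the hardest mixture of $k$ Mallows models needs $m-1+\Theta(\min\{k,\sqrt m\})$ queries. The cost of mixing can therefore be exponentially larger than the $\log k$ bits of entropy that mixing adds.

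## 1 Introduction

Prior knowledge about a voter can shorten the list of pairwise comparisons needed to learn her ranking. Peters and Procaccia (2021) made this precise by treating elicitation as average-case sorting. They start from a theorem of Moran and Yehudayoff (2016), by which $H(\mathcal D)+2(m-1)$ queries suffice in expectation for any prior $\mathcal D$. They then estimate the entropy $H(\mathcal D)$ of several standard preference models.

Two lower bounds are immediate. We need $H(\mathcal D)$ queries to learn the ranking, and $m-1$ queries to confirm it. These determine the optimum up to a constant factor. For informative priors, however, the entropy is $O(m)$, and the gap between the bounds is as large as the cost itself. This leads to our question:

> *When the prior is informative, how many queries beyond $m-1$ does the best elicitation scheme need?*

Two observations of Peters and Procaccia make the question concrete.

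**The regime change at $\phi=1/2$** In their simulations, insertion sort nearly attains the entropy of a Mallows model when $\phi\ge 1/2$, but moves away from it for smaller $\phi$. The simulations cannot tell whether a better algorithm would close the gap.

**The price of mixing** Mixing $k$ models adds at most $\log k$ to the entropy, which suggests that a mixture is hardly more expensive than its components. But the $2(m-1)$ term could hide a much larger cost.

**Our Approach and Results** We call a query *wasted* if its two alternatives are not adjacent in the voter's ranking. The cost of a scheme is $m-1$ plus its waste.

For a Mallows model with $\phi\le1/2$, no scheme beats straight insertion sort by more than half a query in expectation (Theorem 4). So the observed gap to the entropy is unavoidable. The conclusion fails for every fixed $\phi\in[0.57,1)$ (Proposition 5).

Our main result concerns arbitrary priors. For $1\le h\le m/2$ and large $m$, the largest unavoidable waste of a prior with entropy at most $h$ is $\Theta(\sqrt{mh/\log(m/h)})$ (Theorem 8). The lower bound comes from priors in which short stretches of a known ranking are riffled. It shows that the costs of learning and confirming do not simply add: there is no constant $C$ such that $m+C\cdot H(\mathcal D)+o(m)$ queries always suffice. The upper bound shows that $m+o(m)$ queries do suffice whenever $H(\mathcal D)=o(m)$, which halves the previous guarantee.

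For Mallows mixtures, we find the worst-case waste up to a constant factor when $3\le k\le 2^{m/8}$ and the noise is small (Theorem 10). When all dispersions are at most $1/2$ and $k=2^{o(m)}$, we find the exact leading term of the cost (Theorem 11). Throughout, we count only queries and make no claims about running time.

**Related Work** The bound of Moran and Yehudayoff is the average-case form of a theorem of Fredman (1976), by which a ranking from a known set $\Gamma$ can be found with $\log|\Gamma|+2m$ comparisons. Guarantees with an additive $O(m)$ term are also known for self-improving sorting (Ailon et al. 2011) and for inputs with few inversions (Elmasry and Fredman 2008). Such guarantees do not resolve the quantities studied here. At the other extreme, the uniform prior needs only $\log m!+o(m)$ queries (Sergeev 2020). Wang, Mazumdar, and Wornell (2015) compute the entropy of the Mallows model.

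Bai and Coester (2023) sort with $2^{O(m/\log m)}$ predictors, matching their guarantee for the best predictor up to a constant factor. Theorem 11 borrows their idea of choosing among predictors with the Hedge algorithm, and loses only a factor $1+o(1)$ in our setting. Sorting a sample and bucketing the other items is a standard device, used for example by Ailon et al. So is turning strong pairwise majorities into a ranking; see Alon, Moran, and Moran (2026) for a recent use in a different query model.

## 2 Wasted Queries

Let $A=\{c_1,\dots,c_m\}$, and write $x\succ y$ if $x$ is ranked above $y$. Logarithms are base 2. The Kendall-tau distance $\mathrm{KT}(\sigma,\tau)$ counts the pairs on which two rankings disagree.

A *scheme* is a decision tree of pairwise comparisons that identifies every ranking of $A$. We may assume that it never repeats a query. Let $Q(\mathcal D)$ be the least expected number of queries of a scheme when $\sigma\sim\mathcal D$. Randomization does not lower this value. As a minimum of finitely many linear functions, $Q$ is continuous and concave. All our theorems hold for priors of full support, so they do not depend on requiring correctness outside the support.

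On input $\sigma$, a scheme must query every pair that is adjacent in $\sigma$, since otherwise swapping that pair would change no answer. Hence the least expected number of wasted queries is
$$W(\mathcal D)=Q(\mathcal D)-(m-1).$$
Waste can be counted separately in different parts of the ranking.

**Lemma 1.** *Suppose that, conditional on some event, the alternatives in $B\subseteq A$ fill a fixed interval of positions, their ranking has distribution $\mathcal E$, and all other alternatives have fixed positions. Then, conditional on this event, every scheme wastes at least $W(\mathcal E)$ queries inside $B$ in expectation.*

*Proof.* Queries that are not inside $B$ have the same answers however $B$ is ordered within its interval. Filling in these answers leaves a scheme for $B$. Two members of $B$ are adjacent in the ranking of $B$ exactly when they are adjacent in the whole ranking. □

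We use two standard facts. The first underlies the theorem of Moran and Yehudayoff.

**Fact 2** (Gilbert and Moore 1959)**.** *Let the prior have full support, and suppose the ranking of $S\subseteq A$ is known. An alternative $x\notin S$ can be inserted into this ranking with at most $\eta+2$ queries in expectation, where $\eta$ is the entropy of its position conditional on the answers so far.*

We call this procedure **Insert**.

**Fact 3** (Gibbs' inequality)**.** *If $q\ge0$ and $\sum_z q(z)\le1$, then $H(Z)\le\mathbb E\log(1/q(Z))$ for every discrete random variable $Z$.*

Taking $q$ to be a product of geometric distributions, we get, for non-negative integer variables $Z_1,\dots,Z_n$ and $\theta\in(0,1)$,
$$H(Z_1,\dots,Z_n)\le n\log\tfrac1{1-\theta}+\mathbb E\Big[\sum_i Z_i\Big]\log\tfrac1\theta.\tag{1}$$

## 3 Mallows $\phi$ Model

The Mallows model with reference ranking $\tau=(c_1\succ\dots\succ c_m)$ and dispersion $\phi\in(0,1)$ is
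$$\mathcal D_\phi(\sigma)=\frac{\phi^{\mathrm{KT}(\sigma,\tau)}}{Z},\qquad Z=\prod_{i=1}^m\frac{1-\phi^i}{1-\phi}.$$
Let $X_i$ count the $j<i$ with $c_i\succ c_j$. These variables are independent, and $\Pr[X_i=r]$ is proportional to $\phi^r$ for $0\le r<i$ (Doignon, Pekeč, and Regenwetter 2004). Thus $\Pr[X_i\ge r]\le\phi^r$, and
$$K:=\mathbb E\,\mathrm{KT}(\sigma,\tau)=\frac{m\phi}{1-\phi}-\sum_{i=1}^m\frac{i\phi^i}{1-\phi^i}.\tag{2}$$

*Straight insertion* along $\tau$ inserts $c_1,c_2,\dots$ in turn, each time scanning upwards from the bottom. It spends $X_i+1$ queries on $c_i$, or one fewer if $X_i=i-1$. In particular, it asks at most $m-1+\mathrm{KT}(\sigma,\tau)$ queries.

To show that this is almost optimal, we give different prices to the two possible answers to a query, as in coding with unequal letter costs (Krause 1962). The expensive answer can occur only once per inverted pair.

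**Theorem 4.** *Let $\phi\in(0,\frac12]$. For every $m$, the expected cost of straight insertion on $\mathcal D_\phi$ exceeds $Q(\mathcal D_\phi)$ by at most $\phi^2/(1-\phi)\le\frac12$. Moreover,*
$$\frac m{1-\phi}-6\le Q(\mathcal D_\phi)\le\frac m{1-\phi}.$$

*Proof.* Fix a scheme. On input $\sigma$, let $y(\sigma)$ answers agree with $\tau$ and $n(\sigma)$ disagree, and let $Y$ and $N$ be their expectations. No query is repeated, so $N\le K$.

Consider a random walk down the tree that takes the disagreeing branch with probability $\phi$. It reaches the leaf of $\sigma$ with probability $(1-\phi)^{y(\sigma)}\phi^{n(\sigma)}$, so these numbers sum to at most 1. Put $\alpha=\log\frac1{1-\phi}$ and $\beta=\log\frac1\phi$. Fact 3 gives
$$\log Z+\beta K=H(\mathcal D_\phi)\le\alpha Y+\beta N.$$
Since $\beta\ge\alpha$ and $K\ge N$, it follows that $\alpha Y\ge\log Z+\alpha(K-N)$. Therefore
$$Y+N\ge K+m-\sum_{i=1}^m\frac{\log(1-\phi^i)}{\log(1-\phi)}\ge K+m-\sum_{i=1}^m\phi^{i-1}.\tag{3}$$
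The last step holds because $x\mapsto-\log(1-x)$ is convex and vanishes at 0.

Straight insertion costs $K+m-\sum_i\Pr[X_i=i-1]$. The term for $i=1$ equals 1, and each other term is at least $(1-\phi)\phi^{i-1}$. So this cost exceeds the right side of (3) by at most $\sum_{i\ge2}\phi^i=\phi^2/(1-\phi)$.

For the second claim, note that the sum in (2) is at most 4 and the last sum in (3) is at most 2. □

Peters and Procaccia show that $H(\mathcal D_\phi)\le mH(\phi,1-\phi)/(1-\phi)$. For fixed $\phi<\frac12$, every scheme therefore exceeds the entropy by $\Omega(m)$.

Theorem 4 cannot be extended much further. The condition in the next result holds for all $\phi\ge0.57$.

**Proposition 5.** *Fix $\phi<1$ with $\phi^3>(1-\phi)^2$. Some scheme asks $\Omega(m)$ fewer queries than straight insertion on $\mathcal D_\phi$ in expectation.*

*Proof.* After sorting $c_1$ and $c_2$, insert the alternatives two at a time. Suppose the sorted list ends with $y\succ z$, and the next alternatives are $u=c_i$ and $v=c_{i+1}$. Query $\{v,z\}$. If $v\succ z$, also query $\{u,y\}$. Then insert $u$ and $v$ by straight insertion, skipping queries whose answers are already known or implied by transitivity.

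| Case | Extra query | Query saved |
|---|---|---|
| $z\succ u\succ v$ | $\{v,z\}$ | none |
| $z\succ v\succ u$, or $u\succ z\succ v$ | none | none |
| $v\succ z\succ u$ | $\{u,y\}$ | $\{u,v\}$ |
| $v\succ z$ and $y\succ u\succ z$ | none | none |
| $v\succ z$ and $u\succ y$ | none | $\{u,z\}$ |

The expected saving is at least
$$\Pr[X_i\ge2,\,X_{i+1}\ge1]-\Pr[X_i=X_{i+1}=0],$$
which tends to $\phi^3-(1-\phi)^2>0$ as $i\to\infty$. □

## 4 Priors of Low Entropy

We now construct priors with little entropy and much waste. The voter usually has a known ranking, but sometimes a stretch of it has been riffled. The riffle separates many consecutive pairs while reversing only one. A scheme must either search for it with non-consecutive queries, or risk checking many separated pairs before it notices.

**Lemma 6.** *Let $0<\varepsilon\le\frac12$ and $\varepsilon n\ge64$. There is a prior $\mathcal E$ on $n$ alternatives with $H(\mathcal E)\le\varepsilon\log(en/\varepsilon)$ and $W(\mathcal E)\ge\sqrt{\varepsilon n}/16$.*

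*Proof.* Name the alternatives $1,\dots,n$, and let $\iota$ rank them in this order. Put $L=\lfloor\sqrt{n/\varepsilon}\rfloor$, so that $16\le L\le n/8$. Let $T$ be the largest multiple of $L$ that is at most $n-2L$. Then $T\ge n/2$.

For $L\le t<L+T$, obtain $\rho_t$ from $\iota$ by reordering the alternatives $t-L+1,\dots,t+L$ as
$$t-L+1,\ \ t+1,\ \ t-L+2,\ \ t+2,\ \ \dots,\ \ t,\ \ t+L.$$
These rankings have three properties.

1. Any given pair is reversed in at most $L$ of the rankings $\rho_t$.
2. The pair $\{s,s+1\}$ is reversed in $\rho_t$ only if $s=t$.
3. If $0<|s-t|<L$, then $s$ and $s+1$ are not adjacent in $\rho_t$.

Let $\mathcal E$ give probability $1-\varepsilon$ to $\iota$ and $\varepsilon/T$ to each $\rho_t$. Its entropy is $H(\varepsilon,1-\varepsilon)+\varepsilon\log T\le\varepsilon\log(en/\varepsilon)$.

Fix a scheme and consider its run on $\iota$. If this run contains at least $T/(2L)$ non-consecutive queries, then the expected waste is at least $T/(4L)\ge\sqrt{\varepsilon n}/8$, and we are done.

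Otherwise, call $t$ *hidden* if $\rho_t$ agrees with $\iota$ on all these queries. By property 1, at least $T/2$ values are hidden. The run on $\iota$ queries every consecutive pair. By property 2, if $t$ is hidden, the run on $\rho_t$ coincides with it until $\{t,t+1\}$ is queried.

Take hidden $s\ne t$ with $|s-t|<L$, named so that $\{s,s+1\}$ is queried before $\{t,t+1\}$ on $\iota$. Then $\{s,s+1\}$ is also queried on $\rho_t$, where it is wasted by property 3.

To count such pairs, split the range of $t$ into $T/L$ intervals of length $L$. On average, an interval contains at least $L/2$ hidden values. By convexity, at least
$$\frac TL\cdot\frac12\cdot\frac L2\Big(\frac L2-1\Big)=\frac{T(L-2)}8$$
pairs of hidden values share an interval. Each contributes $\varepsilon/T$ to the expected waste, for a total of at least $\varepsilon(L-2)/8\ge\sqrt{\varepsilon n}/16$. □

Next we give a scheme that matches this example. Fix an integer $b\ge16$, let $p=1/b$, and suppose the prior has full support.

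The procedure **Settle** repeatedly queries any pair $\{x,y\}$ for which the probability of $x\succ y$, given the answers so far, lies in $[p,1-p]$. When no such pair remains, every pair has a direction of probability greater than $1-p$. These directions contain no 3-cycle because $3p<1$. They therefore form a ranking, which we call the *forecast*.

**Algorithm 1** Forecast and Verify

1. Start with $S=\emptyset$ and run Settle. While the forecast contains $2b+1$ consecutive alternatives outside $S$, Insert the middle one into $S$ and run Settle again.
2. Let $s_1\succ\dots\succ s_r$ be the members of $S$, and let $s_0$ and $s_{r+1}$ be imaginary top and bottom alternatives. Let $B_j$ be the set that the current forecast places between $s_j$ and $s_{j+1}$. Keep these sets fixed, and note that $|B_j|\le2b$.
3. For $j=0,\dots,r$:
   - Run Settle. *Defer* the members of $B_j$ that the new forecast does not place between $s_j$ and $s_{j+1}$.
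   - Let $y_1,\dots,y_q$ be the other members in forecast order. *Test* them by querying all consecutive pairs of real alternatives in $s_j,y_1,\dots,y_q,s_{j+1}$.
   - If some answer contradicts the forecast, the test *fails*, and $y_1,\dots,y_q$ are deferred.
4. The ranking of the non-deferred alternatives is now known. Insert the deferred alternatives into it one by one.

**Lemma 7.** *For every prior $\mathcal D$ and every integer $b\ge16$,*
$$W(\mathcal D)\le\frac{14m}b+\frac{4b}{\log b}\,H(\mathcal D).$$

*Proof.* By continuity, we may assume that $\mathcal D$ has full support. Divide the run of Algorithm 1 into moves of three types: a single query of Settle, a whole test, and a whole call to Insert. Charge each move the entropy of its answers, conditional on the answers before it. Let $H_1,H_2,H_3$ be the expected total charges for the three types. By the chain rule, $H_1+H_2+H_3=H(\mathcal D)$.

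A query of Settle is charged at least $p\log(1/p)$, so there are at most $bH_1/\log b$ of them in expectation. The tests use at most $m-1$ queries in total. By Fact 2, the insertions cost at most $H_3$ plus twice their expected number. An alternative can be inserted for three reasons.

*It joins $S$.* Suppose $x$ is chosen in step 1, and let $s,s'$ be the nearest members of $S$ above and below it in the forecast, possibly imaginary. Each of the $b$ alternatives $y$ just above $x$ in the forecast satisfies $s\succ y\succ x$ with conditional probability at least $1-2p$. By Markov's inequality, more than $b/2$ of them do so with probability at least $1-4p$. The same holds below $x$.

Call the choice *successful* if both events occur. This has conditional probability at least $1-8p\ge\frac12$. In the true ranking, a successful $x$ is more than $b/2$ positions from the top and from every earlier member of $S$. So at most $2m/b$ choices are successful, and $\mathbb E|S|\le4m/b$.

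*Its forecast changes.* For $y\in B_j$, let $E_y$ be the event that $y$ does not lie between $s_j$ and $s_{j+1}$. At step 2, this event has conditional probability at most $2p$. If $y$ is deferred before its test, then $E_y$ has conditional probability greater than $1-p$ at that moment. Hence $y$ is deferred in this way with probability at most $2p/(1-p)\le3p$. This accounts for at most $3m/b$ insertions in expectation.

*Its test fails.* Each failing outcome of a test contradicts the forecast on some pair, so it has conditional probability less than $p$. A test that fails with conditional probability $f$ is therefore charged at least $f\log b$. So at most $H_2/\log b$ tests fail in expectation, and each defers at most $2b$ alternatives.

Altogether, the expected number of queries is at most
$$m-1+\frac{bH_1}{\log b}+H_3+2\Big(\frac{7m}b+\frac{2bH_2}{\log b}\Big),$$
which gives the claim. □

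**Theorem 8.** *For all sufficiently large $m$ and all $1\le h\le m/2$,*
$$\max_{\mathcal D:\,H(\mathcal D)\le h}W(\mathcal D)=\Theta\left(\sqrt{\frac{mh}{\log(m/h)}}\right),$$
*with absolute implied constants. The lower bound holds for a prior of full support.*

*Proof.* Put $\lambda=\log(m/h)\ge1$. For the upper bound, apply Lemma 7 with $b=16\lceil\sqrt{m\lambda/h}\rceil$, noting that $\log b\ge\lambda/2$.

For the lower bound, let
$$\mu=2^{-10}h/\lambda,\qquad d=\lceil2\mu\rceil,\qquad\varepsilon=\mu/d,\qquad n=\lfloor m/d\rfloor.$$
Then $\varepsilon\le\frac12$ and $\varepsilon n\ge\mu m/(2d^2)$. If $d\ge2$, then $d\le4\mu$, so $\varepsilon n\ge m/(32\mu)\ge64$. If $d=1$, then $\varepsilon n=\mu m\ge2^{-10}m/\log m\ge64$ for large $m$.

Arrange $d$ blocks of $n$ alternatives in a fixed order, followed by the leftover alternatives in a fixed order. Rank each block independently using the prior of Lemma 6. The entropy is at most
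$$\mu\log\frac{em}\mu=\frac{2^{-10}h}\lambda\big(\lambda+\log\lambda+\log(2^{10}e)\big)<\frac h2.$$
Apply Lemma 1 to each block, conditioning on the other blocks. The waste is at least $d\sqrt{\varepsilon n}/16\ge\sqrt{\mu m/2}/16$, as required. By continuity, we can mix in a little of the uniform distribution to obtain full support. □

Taking $h=1$ shows that one bit of entropy can force $\Omega(\sqrt{m/\log m})$ wasted queries. Taking $h=\delta m$ gives waste $\Omega(m\sqrt{\delta/\log(1/\delta)})$. For any constant $C$ and small enough $\delta$, this exceeds $Ch$ by $\Omega(m)$. Thus the term $2(m-1)$ in the bound of Moran and Yehudayoff cannot be replaced by $m+o(m)$, even if the entropy is multiplied by a constant.

## 5 Mixtures of Mallows Models

To make a mixture expensive, we want reference rankings that can be told apart only by queries that are usually wasted and that rule out few of them.

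**Lemma 9.** *For $N\ge3$, there are $N$ rankings of $N^2$ alternatives whose uniform distribution $\mathcal E$ has $W(\mathcal E)\ge(N-2)/4$.*

*Proof.* Cut a ranking $\iota$ into consecutive segments $R_1,\dots,R_N$ of length $N$. To form $\sigma_i$, remove $R_i$. This leaves $N$ slots above, between, and below the other segments. Place one member of $R_i$ in each slot, preserving their order.

A query inside a segment has the same answer in $\iota$ and in every $\sigma_i$. Consider a *crossing* query, between different segments $R_a$ and $R_{a'}$. For $i\notin\{a,a'\}$, it has the same answer in $\sigma_i$ as in $\iota$. It is also wasted on $\sigma_i$, because a member of $R_i$ separates the two segments.

The run of any scheme on $\iota$ contains at least $N-1$ crossing queries. The first $j$ of them touch at most $2j$ segments. For each untouched $R_i$, the $j$th crossing query is also asked on $\sigma_i$, and is wasted there. So the expected waste is at least
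$$\frac1N\sum_{j=1}^{\lfloor N/2\rfloor}(N-2j)\ge\frac{N-2}4.\qquad\square$$

Independent copies of this example are the worst possible, up to a constant factor, when the noise is small.

**Theorem 10.** *Let $3\le k\le2^{m/8}$, let*
$$d=\max\left\{1,\left\lfloor\frac{\log k}{\log(m/\log k)}\right\rfloor\right\},$$
*and let $0<\phi\le d/m$. The largest value of $W(\mathcal D)$ over mixtures $\mathcal D$ of $k$ Mallows models with dispersion $\phi$ is $\Theta(\min\{k,\sqrt{dm}\})$, with absolute implied constants.*

*Proof.* Put $\kappa=\log k$ and $\lambda=\log(m/\kappa)\ge3$. The hypotheses give $m/d\ge9$. If $d\ge2$, then $d\le\kappa/\lambda\le m/24$. Since $x\log(m/x)$ increases for $x\le m/e$, we have $d\log(m/d)\le(\kappa/\lambda)(\lambda+\log\lambda)\le2\kappa$. Hence
$$k\ge(m/d)^{d/2}\ge3^{d-1}\sqrt{m/d}\ge\sqrt{dm}\qquad\text{if }d\ge2.\tag{4}$$

*Lower bound.* Let $N=\min\{k,\lfloor\sqrt{m/d}\rfloor\}\ge3$. Arrange $d$ blocks of $N^2$ alternatives, followed by any leftovers, in a fixed order. Draw the reference ranking by choosing one of the $N$ rankings of Lemma 9 independently and uniformly in each block. This uses $N^d\le k$ components, by (4) if $d\ge2$.

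A sample from the mixture is obtained by applying an independent Mallows permutation to the positions of the reference ranking. Call a block *quiet* if this permutation fixes all its positions. A block ending at position $a$ is quiet if $X_i=0$ for all its positions $i$ and $X_{a+r}<r$ for all $1\le r\le m-a$. Since $\phi N^2\le1$ and $\phi\le\frac19$, this has probability at least
$$(1-\phi)^{N^2}\Big(1-\frac\phi{1-\phi}\Big)\ge\frac14\cdot\frac78>\frac15.$$
For a quiet block, condition on the Mallows permutation and on the references of the other blocks, and apply Lemmas 1 and 9. Summing over blocks,
$$W(\mathcal D)\ge\frac{d(N-2)}{20}=\Omega(\min\{k,\sqrt{dm}\}).$$

*Upper bound.* We have $d\le\kappa\le2d\lambda$, so $\kappa\le2d\log(m/d)$. The entropy estimate of Peters and Procaccia (Theorem 3 and the proof of Theorem 6) gives
$$H(\mathcal D)\le\kappa+\frac{mH(\phi,1-\phi)}{1-\phi}=O(d\log(m/d)).$$
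Lemma 7 with $b=16\lceil\sqrt{m/d}\rceil$ now yields $W(\mathcal D)=O(\sqrt{dm})$. By (4), it remains to prove $W(\mathcal D)=O(k)$ when $d=1$.

Start with the set of distinct reference rankings. While at least two survive, choose two survivors at maximum Kendall-tau distance $\Delta$. Query a uniformly random pair on which they disagree, and discard all survivors that contradict the answer. After at most $k-1$ rounds, one ranking $\tau'$ remains. Run straight insertion along $\tau'$.

Fix the voter's ranking $\sigma$ and its reference $\tau$. A round discards $\tau$ with probability at most $\mathrm{KT}(\sigma,\tau)/\Delta$, and if it does, then $\mathrm{KT}(\tau,\tau')\le\Delta$. Hence $\mathbb E\,\mathrm{KT}(\tau,\tau')\le(k-1)\mathrm{KT}(\sigma,\tau)$. Since $\phi\le1/m$, equation (2) gives $\mathbb E\,\mathrm{KT}(\sigma,\tau)\le2$. By the triangle inequality, $W(\mathcal D)\le k-1+2k$. □

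For example, let $\phi\le1/m$. A single Mallows model then costs at most $m+1$ queries. A mixture of $\lfloor\sqrt m\rfloor$ such models can cost $m+\Omega(\sqrt m)$, and a mixture of polynomially many costs $m+O(\sqrt m)$.

With more noise, we can still determine the leading term. We use the following guarantee for Hedge (Freund and Schapire 1997). Suppose $k$ experts incur losses in $[0,M]$ in each of $T$ rounds, and the losses are fixed in advance and revealed after each round. Then one can choose an expert in each round so that the expected total loss exceeds that of the best expert by $O(M\sqrt{T\log k})$. The first step of the proof below is an averaging argument in the style of the pinning lemma (Montanari 2008).

**Theorem 11.** *Let $\mathcal D=\sum_{i=1}^k\alpha_i\mathcal D_i$ be a mixture of Mallows models with arbitrary reference rankings and dispersions $\phi_i\in(0,\frac12]$. If $\log k=o(m)$, then*
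$$Q(\mathcal D)=m\sum_{i=1}^k\frac{\alpha_i}{1-\phi_i}+o(m).$$

*Proof.* The lower bound follows from Theorem 4 and the concavity of $Q$.

For the upper bound, we may assume $k\ge2$. Let $\tau$ be the reference ranking of the sampled component, and let $K=\mathbb E\,\mathrm{KT}(\sigma,\tau)\le m$. Put $b=\lfloor(m/\log k)^{1/10}\rfloor$, which tends to infinity. By (2), it suffices to give a randomized scheme with expected cost $m+K+O(m(\log b)^2/b)$.

*Sort a sample.* List the alternatives in an independent, uniformly random order, and let $t=\lceil m/b\rceil$. Let $e_j$ be the conditional entropy of the position of the $(j+1)$st alternative among the first $j$, given the list and the ranking of those $j$.

Given $\tau$, the ranking of the first $2t$ alternatives is determined by their inversion counts relative to $\tau$, defined like the $X_i$. These counts have expected sum at most $K(2t/m)^2=O(m/b^2)$. The chain rule and (1) with $\theta=1/b$ give
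$$\sum_{j<2t}e_j\le\log k+O(m\log b/b^2)=O(m\log b/b^2).$$
We can therefore fix $j\in[t,2t)$ with $e_j=O(\log b/b)$. Sort the set $S$ of the first $j$ alternatives using Insert. This costs $O(m/b)$ in expectation.

*Form groups.* Assign each other alternative to its most probable gap in the ranking of $S$. A distribution whose largest probability is $q$ has entropy at least $\log(1/q)\ge1-q$. So the expected number of misassigned alternatives is at most $me_j=O(m\log b/b)$.

Defer every group with more than $b^2$ members. In such a group, either at least half the members are misassigned, or at least half lie in a true gap with more than $b^2/2$ alternatives. Since $S$ is a random set of density at least $1/b$, the true gap containing a given alternative outside $S$ has expected size at most $1+2\sum_{r\ge1}(1-1/b)^r\le2b$. Its size thus exceeds $b^2/2$ with probability at most $4/b$. So $O(m\log b/b)$ alternatives are deferred in expectation.

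*Sort the groups.* Process the remaining groups one at a time, treating the $k$ reference rankings as experts. An expert's loss on a group is the number of pairs in the group on which it disagrees with $\sigma$. This is at most $b^4$, and it is known once the group is sorted. Sort each group by straight insertion along the reference chosen by Hedge. The total loss of $\tau$ is at most $\mathrm{KT}(\sigma,\tau)$, so the expected cost is at most
$$m+K+O\big(b^4\sqrt{m\log k}\big)=m+K+O(m/b).$$

Next, compare the top member of each sorted group with the upper boundary of its gap, if there is one. Defer it if it lies outside the gap, and repeat until the boundary is confirmed or the group is empty. Do the same at the bottom. This defers only misassigned alternatives, and uses at most two queries per group plus one per deferral.

*Finish.* The set $U$ of deferred alternatives has $\mathbb E|U|=O(m\log b/b)$, and the ranking of $A\setminus U$ is known. Given $\tau$ as well, $\sigma$ is determined by the displacement of each $x\in U$, meaning its position in $\sigma$ minus its position in $\tau$. The absolute displacements sum to at most $2\,\mathrm{KT}(\sigma,\tau)$. Use one bit for each sign, and apply (1) with $\theta=1-1/b$, conditionally on $\tau$ and the run so far. The expected remaining entropy of $\sigma$ is at most
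$$\log k+(1+\log b)\,\mathbb E|U|+2K\log\frac b{b-1}=O\big(m(\log b)^2/b\big).$$
By Fact 2 and the chain rule, inserting the members of $U$ costs at most this amount plus $2\,\mathbb E|U|$. □

## 6 Discussion

For informative priors, entropy can substantially understate the cost of elicitation, even after the $m-1$ confirming queries are accounted for. In our examples, the queries that reveal what kind of voter we face are mostly different from those that confirm her ranking. Algorithm 1 shows that the examples are extremal up to a constant factor. They are deliberately constructed, and we do not know whether models fitted to real profiles behave similarly.

Three questions remain open. First, straight insertion stops being asymptotically optimal somewhere between $\phi=1/2$ and $\phi=0.57$, and we do not know where. Second, for constant dispersion, Theorem 11 bounds the price of mixing by $o(m)$ without determining its order. Third, Algorithm 1 needs posterior probabilities of pairwise comparisons, and an efficient version for Mallows mixtures would be useful.
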